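# Min-Cut Replication on Multichip Boards: A Classification of the Tractable Interconnects

Claude

*Autonomous unpublished manuscript*

***Abstract*— Min-cut replication copies logic among the chips of a partitioned network to reduce the wiring between them. The known exact algorithms take no account of how the chips are connected. This paper determines, for every board of weighted links and buses, the complexity of minimizing the total routed weight when the chips have no size constraints. Once redundant buses are deleted, four elementary conditions on the board decide the matter. If they hold, an optimal replication can be found in time polynomial in the sizes of the network and the board. If one fails, the problem is $\mathcal{NP}$-hard to approximate within some board-dependent factor greater than one, even for acyclic networks. In particular, minimizing the number of pins is $\mathcal{NP}$-hard for three or more chips. If the partition must also be chosen, then trees of links are the only tractable boards, and on a tree one replication minimizes the load of all links at once.**

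## I. Introduction

A design that is too large for one chip must be divided among several, and the signals between chips then become a scarce resource. Some of these signals can be saved by recomputing them where they are used. Hwang and El Gamal [11] showed that, for a given partition and without size constraints, maximum flows determine the replication that minimizes the total number of signals entering the chips. Their proof rests on the fact that replicating logic into one chip does not change the number of signals entering another.

On a real board the costs of different chips interact. If three chips stand in a row, a signal sent from the first to the third passes the second, and a clone on the second can drive the third. Even the pin count, which is the practical objective in [11], couples the chips, because the receivers of a signal share one output pin. We therefore ask: *on which boards can an optimal replication still be found efficiently?*

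Three cases have been treated before. The algorithm of [11] corresponds to a board with equal links between all pairs of chips. Yang and Wong [21] minimized the number of cut nets, which corresponds to a single shared bus. For two chips, Liu *et al.* [15] optimized the partition together with the replication; see also Mak and Wong [16]. For general topologies, current multi-FPGA tools such as RePart [7] use heuristics. Papp *et al.* [17] proved inapproximability for an undirected form of replication under balance constraints. We know of no earlier hardness result for a given partition without size constraints.

We answer the question for all boards. The tractable ones include every tree-like assembly of buses and uniformly weighted complete graphs. They also include less obvious boards, such as several disjoint buses with a link between any two chips on different buses, all of equal weight. The pin count on three or more chips is hard. So is the number of hops on a two-dimensional mesh or on a ring of four or more chips.

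The closest analogue without replication is the dichotomy of Karzanov [12] and Hirai [9] for minimum 0-extension, an explicit instance of the general dichotomy for finite-valued constraint problems [20]. Hirai and Mizutani [10] obtained a partial classification for directed metrics, with modular lattices on the tractable side. These results do not identify the tractable boards. Here the label of a vertex is a *set* of chips, and arbitrary labels cannot be prescribed. We do borrow two methods from that work: submodular minimization on lattices [14], and reduction from maximum cut in the manner of [4].

Section II fixes notation, and Section III states the classification. The algorithm is given in Section IV and the hardness proof in Section V. Section VI treats the case in which the partition is not given, and Section VII lists open problems.

## II. Preliminaries

### A. Networks and Boards

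*Definition 2.1:* A **network** $G=(V,E)$ has a vertex set $V$ and a multiset $E$ of **nets** $(u,S)$, each with a **driver** $u$ and a nonempty set $S\subseteq V-u$ of **sinks**. A **primary input** is a sink of no net, and a **primary output** drives no net. The network is **acyclic** if the digraph of driver-sink pairs is acyclic.

*Definition 2.2:* Let $K$ be a set of $k\ge2$ **chips**. A **partition** is a map $h:V\to K$. A **replication** assigns to each vertex $v$ the set $A(v)\subseteq K$ of chips that carry a copy of it. We require $h(v)\in A(v)$ for all $v$, and $A(p)=\{h(p)\}$ for every primary input $p$. We write $A(S)=\bigcup_{v\in S}A(v)$.

*Definition 2.3:* A **board** $H$ is a connected hypergraph on $K$. Its edges, called **buses**, have at least two chips and positive integer weights $w(e)$. A bus with two chips is a **link**, and any other bus is **wide**. For $X,Y\subseteq K$ with $X\neq\emptyset$, let $D(X,Y)$ be the least weight of a set of buses that connects every chip of $Y$ to some chip of $X$. The **cost** of a replication is
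$$W(A)=\sum_{(u,S)\in E}D(A(u),A(S)).$$

The function $D$ is nonincreasing in $X$, nondecreasing in $Y$, and zero exactly when $Y\subseteq X$. It satisfies $D(X,Y)=D(X,X\cup Y)$ and $D(X,Z)\le D(X,Y)+D(Y,Z)$. For $a\in Y$, the value $c(Y)=D(\{a\},Y)$ does not depend on $a$.

*Definition 2.4:* A bus $e$ is **redundant** if other buses of total weight at most $w(e)$ connect its chips. A board with no redundant bus is **reduced**.

Deleting a redundant bus does not change $D$, so it suffices to classify reduced boards.

*Definition 2.5:* In the graph $\Gamma$, two chips are adjacent if they share a bus. A **block** is the vertex set of a maximal 2-connected subgraph or of a bridge of $\Gamma$. A **triangle** consists of three buses whose pairwise intersections are three distinct single chips.

A graph is chordal if it has no induced cycle of length greater than three. Chordal graphs have the following property.

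**(T)** The ends of any edge of a cycle have a common neighbor on that cycle.

To see this, take a shortest cycle through the edge among the vertices of the given cycle.

### B. Known Results

*Theorem 2.1 ([14, Sec. 3.2]):* Let $L$ be a finite lattice. Let $f$ be a sum of functions of variables in $L$, with values in $\mathbf Q\cup\{\infty\}$, where each summand satisfies $f_t(x\wedge y)+f_t(x\vee y)\le f_t(x)+f_t(y)$. Then the basic linear programming relaxation has value $\min f$.

If every summand has at most two arguments, this program has size polynomial in $|L|$ and the description of $f$. A minimizer is obtained by fixing the variables one at a time.

*Theorem 2.2 ([3]):* Let $\Lambda$ be a sublattice of a finite product of lattices. If every two coordinates of a tuple agree with those of some member of $\Lambda$, then the tuple belongs to $\Lambda$.

*Theorem 2.3 ([18]):* One maximum flow computation finds the least minimizer of a linear function of 0-1 variables subject to consistent constraints of the forms $x_i\le x_j$, $x_i=0$ and $x_i=1$.

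*Theorem 2.4 ([1], [2], [4]):* For some $\epsilon>0$, each of the following is $\mathcal{NP}$-hard to estimate within a factor $1+\epsilon$: the maximum cut of a cubic graph, the minimum vertex cover of a cubic graph, and the minimum three-terminal cut of a graph.

## III. The Board Replication Problem

**Board Replication Problem (BRP):** Given a network $G$ and a partition $h$, find a replication of minimum cost on the board $H$.

The three objectives discussed in [11] are special cases.

- On the complete graph of unit links, $D(X,Y)=|Y-X|$, so $W$ is the total number of signals entering the chips.
- On a single bus of unit weight, $W$ is the number of cut nets.
- On the **pin board**, every set $e$ of at least two chips is a bus of weight $|e|$. Here $D(X,Y)=|Y-X|+1$ unless $Y\subseteq X$. Thus $W$ is the sum of the first two objectives, which is the number of pins.

*Definition 3.1:* A board is **tame** if it satisfies the following conditions.

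- **(B1)** Two buses share at most one chip.
- **(B2)** The graph $\Gamma$ is chordal.
- **(B3)** The buses of a triangle have equal weights, and at most one of them is wide.
- **(B4)** If nonadjacent chips $x,y$ have distinct common neighbors $s,t$, then some bus contains $s$, $t$ and one of $x,y$.

These conditions can be checked in polynomial time.

*Theorem 3.1:* On tame boards, the BRP can be solved in time polynomial in the sizes of $G$ and $H$. If in addition every wide bus is a block, it reduces to one maximum flow computation.

*Theorem 3.2:* For every reduced board that is not tame, there is an $\epsilon>0$ such that the BRP is $\mathcal{NP}$-hard to approximate within $1+\epsilon$. This holds even for acyclic networks in which each vertex drives at most one net and all drivers are assigned to one chip.

*Corollary 3.1:* For each fixed $k\ge3$, there is an $\epsilon>0$ such that minimizing the number of pins by replication is $\mathcal{NP}$-hard to approximate within $1+\epsilon$.

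*Proof:* Connecting a bus $e$ of the pin board by other buses costs at least $|e|+1$, so the board is reduced. It violates (B1). □

By comparison, a replication that minimizes the entering signals has at most $2-2/k$ times the optimal number of pins, because each cut net enters between $1$ and $k-1$ chips.

*Corollary 3.2:* On a reduced board of links, the BRP is polynomial if every block is a complete graph with equal weights, and $\mathcal{NP}$-hard otherwise.

*Proof:* Boards of the stated form are tame. Conversely, each block of a tame board has equal weights by Lemma 4.2 below. Suppose a maximal clique $C$ of a block is not the whole block. Some path then has distinct ends in $C$ and a nonempty interior outside $C$. By (T), a chip outside $C$ is adjacent to both ends. It is nonadjacent to some other chip of $C$, so (B4) requires a wide bus. □

## IV. The Replication Algorithm for Tame Boards

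Throughout this section $H$ is tame. We show that the sets $A(v)$ can be taken from a lattice that has a short encoding, on which the cost is modular.

### A. Flats

*Definition 4.1:* A **flat** is a nonempty set of chips that is connected in $\Gamma$ and contains every bus that it meets in two or more chips.

The first lemma is an instance of the local convexity principle for chordal graphs [6]. We include a proof.

*Lemma 4.1:* A flat contains every shortest path of $\Gamma$ between two of its chips.

*Proof:* Suppose that a shortest path $(x,z_1,\dots,z_r=y)$ with $x,y\in X$ leaves the flat $X$. Let $(x,x_1,\dots,x_s=y)$ be a shortest path within $X$. Choose the counterexample to minimize $r$, and then $s$. The interior of the first path avoids $X$, both paths are induced, and $s\ge r\ge2$. If $s=2$, then (B4) puts $z_1$ on a bus that meets $X$ twice. Hence $s\ge3$.

Applying (T) to the edge $xz_1$ shows that $z_1$ and $x_1$ are adjacent. By the choice of $s$, the path $(x_1,z_1,\dots,z_r)$ is not shortest. Thus $x_1$ is at distance $r-1$ from $y$, and the choice of $r$ gives $s=r\ge 3$.

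Now omit $x$ from the cycle and apply (T) to $x_1z_1$. The common neighbor is $z_2$ or $x_2$. Accordingly, $(x_1,z_2,\dots,z_r)$ or $(x,z_1,x_2)$ is a counterexample of length less than $r$. □

Nonempty intersections of flats are therefore flats, and every nonempty $Z\subseteq K$ lies in a least flat $\langle Z\rangle$. It can be computed by repeatedly adding shortest paths and buses that are met twice. The flats containing a given chip form a lattice under $X\cap Y$ and $X\vee Y=\langle X\cup Y\rangle$.

*Lemma 4.2:* Within a block, all buses have the same weight and the wide buses are pairwise disjoint.

*Proof:* Give each edge of $\Gamma$ the weight of its bus. A 3-cycle lies on one bus or on a triangle, so its edges have equal weights. By (T) and induction the same holds for every cycle, and hence for every block.

Suppose that wide buses $g\ne g'$ of one block share a chip $z$. Let $p_0,\dots,p_m$ be a shortest path from $g-z$ to $g'-z$ in $\Gamma-z$. Conditions (B1) and (B3) give $m\ge2$. The path is induced, so by chordality $z$ is adjacent to every $p_i$. Applying (B4) to $p_0,p_2$ gives a wide bus $f$ through $z$ and $p_1$. Since $p_1\notin g$, the buses $g$, $f$ and the bus through $p_0,p_1$ form a triangle, contrary to (B3). □

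*Lemma 4.3:* Let $X$ be a flat and $e$ a bus with $|X\cap e|=1$. Then $\langle X\cup e\rangle=X\cup g$ for a bus $g$ with $|X\cap g|=1$ and $w(g)=w(e)$.

*Proof:* If $X\cup e$ is a flat, take $g=e$. Otherwise some bus $g$ meets $X\cup e$ twice without lying in it. This bus is wide, meets $X$ in one chip $x'\notin e$, and meets $e$ in one chip $z\notin X$.

The chip $x'$ and the chip of $X\cap e$ are both adjacent to $z$. By Lemma 4.1 they share a bus, which lies in $X$ and forms a triangle with $e$ and $g$. Hence $w(g)=w(e)$ and $e$ is a link, so $X\cup e\subseteq X\cup g\subseteq\langle X\cup e\rangle$. We have also shown that adding a bus that meets $X$ once can fail to give a flat only if that bus is a link. Since $g$ is wide, $X\cup g$ is a flat. □

We call the passage from $X$ to such a flat $X\cup g$ a **step**.

### B. The Cost of a Flat

Fix a chip $a$. For each block $Q$, let $t_Q$ be its chip nearest to $a$. The sets $Q-t_Q$ partition $K-a$, and a flat that contains $a$ and meets $Q$ contains $t_Q$.

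*Definition 4.2:* The **cells** of $Q$ with respect to $a$ are the sets $g-t_Q$ for the wide buses $g$ of $Q$, together with the remaining single chips of $Q-t_Q$. A cell is **double** if it is an entire wide bus. The weight $w_Z$ of a cell $Z$ is the common weight of the buses of its block.

By Lemma 4.2 the cells partition $K-a$. A flat $X\ni a$ is thus determined by its **traces** $X\cap Z$. On a double cell the trace is empty, a single chip, or $Z$, and we give it rank $0$, $1$ or $2$. On any other cell the trace is empty or $Z$, and we give it rank $0$ or $1$. In either case these sets form a lattice $L_Z$ whose rank function is modular. Let $r_Z(X)$ be the rank of $X\cap Z$.

*Lemma 4.4:* For every flat $X\ni a$ and every $Y\subseteq K$,
$$c(X)=\sum_Z w_Zr_Z(X),\qquad D(X,Y)=c(\langle X\cup Y\rangle)-c(X).$$

*Proof:* Write $\mu(X)$ for the sum. The chips added by a step $X\to X\cup g$ lie in one cell of the block of $g$, and the rank of that cell rises. It cannot rise by two, because $g$ would then be a double cell disjoint from $X$. The step therefore raises $\mu$ by exactly $w(g)$.

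Put $X^*=\langle X\cup Y\rangle$. If $X\ne X^*$, then, since $X^*$ is a flat, some bus $e\subseteq X^*$ meets $X$ exactly once. Lemma 4.3 gives a step that stays within $X^*$. Repeating this, we connect $X^*$ to $X$ by buses of total weight $\mu(X^*)-\mu(X)$.

Conversely, order an optimal set of buses for $D(X,Y)$ so that each meets $X$ or an earlier bus. Starting from $X$, add them one at a time, passing to the least flat after each. By Lemma 4.3, a bus $e$ raises $\mu$ by $0$ or $w(e)$. The final flat contains $X^*$.

Hence $D(X,Y)=\mu(X^*)-\mu(X)$. The case $X=\{a\}$ shows that $\mu=c$. □

*Lemma 4.5:* The map from the flats containing $a$ to $\prod_ZL_Z$, given by the traces, preserves meets and joins.

*Proof:* Meets are clearly preserved. The trace of $X\vee Y$ contains the join of the traces. Therefore
$$r_Z(X\vee Y)+r_Z(X\cap Y)\ge r_Z(X)+r_Z(Y),$$
with equality only if the two coincide. On the other hand, Lemma 4.4 gives
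$$c(X\vee Y)-c(X)=D(X,Y)\le D(X\cap Y,Y)=c(Y)-c(X\cap Y).$$
Since $c$ is a positive combination of the $r_Z$, equality holds in every cell. □

### C. The Algorithm

*Proof (of Theorem 3.1):* Consider all choices of a flat $A(v)\ni h(v)$ for each vertex and a flat $B(n)$ for each net $n=(u,S)$, subject to

- $A(p)=\{h(p)\}$ for every primary input $p$, and
- $A(v)\subseteq B(n)$ for all $v\in S\cup\{u\}$.

Let $\Lambda$ be the set of these choices. We claim that the optimum of the BRP is the minimum over $\Lambda$ of
$$\sum_{n=(u,S)}\big[c(B(n))-c(A(u))\big].\tag{1}$$
By Lemma 4.4, (1) is at least $W(A)$. Conversely, given any replication $A$, put $A'(v)=\langle A(v)\rangle$ and $B(n)=\langle A(u)\cup A(S)\rangle$. Then $(A',B)\in\Lambda$, and the term of $n$ equals $D(A'(u),A(S))\le D(A(u),A(S))$. This proves the claim.

Encode $A(v)$ by its traces with respect to $h(v)$, and $B(n)$ by its traces with respect to $h(u)$. There are fewer than $k(|V|+|E|)$ coordinates. The set $\Lambda$ is closed under $\cap$ and $\vee$, so by Lemma 4.5 it becomes a sublattice of the product of the trace lattices. By Theorem 2.2 it is described by its projections on pairs of coordinates, and each projection is a sublattice.

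These projections can be computed in polynomial time. Given two prescribed traces, form the least flats $A(v)\ni h(v)$ containing the chips prescribed for them. Then form the least flats $B(n)$ that contain their prescribed chips and satisfy the inclusions. The two traces occur together in $\Lambda$ if and only if this least choice has exactly those traces and replicates no primary input.

By Lemma 4.4, (1) is a sum of positive and negative multiples of the ranks of single coordinates. Every trace lattice embeds, with its ranks, in the lattice consisting of a bottom, $k$ atoms and a top. On that lattice all multiples of the rank are submodular. So are the functions that vanish on a sublattice of its square and are infinite elsewhere. Theorem 2.1 now yields a minimizer.

If every wide bus is a block, then no cell is double. All coordinates are then Boolean, the pair constraints consist of implications and fixed values, and (1) is linear. Theorem 2.3 applies. □

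## V. Replication on All Other Boards is $\mathcal{NP}$-Hard

In this section $H$ is a fixed reduced board, and constants may depend on it. Let $M$ be an integer greater than its total weight. We first give a sufficient condition for hardness, and then show that a board avoiding this condition is tame.

### A. Costs That a Network Can Express

*Definition 5.1:* A set $Y$ is **saturated over** $X$ if $X\subseteq Y$ and $D(X,Y\cup\{j\})>D(X,Y)$ for every chip $j\notin Y$. For a chip $a$, let $\mathcal F_a$ be the smallest family that contains $\{a\}$, is closed under intersection, and contains every set saturated over one of its members.

Every member contains $a$, and $K$ is a member. Let $\overline Z$ denote the least member containing $Z$.

*Lemma 5.1:* If $X\in\mathcal F_a$, then $D(X,Z)=D(X,\overline{X\cup Z})$.

*Proof:* A maximal set $Y\supseteq X\cup Z$ with $D(X,Y)=D(X,Z)$ is saturated over $X$. It therefore contains $\overline{X\cup Z}$. □

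*Definition 5.2:* An **operand** is a member of $\mathcal F_a$ or a variable ranging over $\mathcal F_a$. A **term** is an expression $D(\alpha,\beta)$, where $\alpha$ is an intersection and $\beta$ a union of one or two operands. A sum of terms is **acyclic** if the arcs from the variables of $\alpha$ to those of $\beta$, taken over all terms, form no directed cycle.

*Lemma 5.2:* From an acyclic sum $\Phi$ of $m$ terms, one can construct in polynomial time an integer $c_0=O(m)$ and a partitioned acyclic network, with all drivers on $a$, whose minimum cost is $c_0+\min\Phi$.

*Proof:* A *pad* is a new primary output assigned to a specified chip. All other vertices are assigned to $a$.

For each $X\in\mathcal F_a$ we first build a *cap*. This is an acyclic network with a distinguished vertex $t_X$, such that $A(t_X)\subseteq X$ in every optimal replication and $A(t_X)=X$ in at least one.

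- For $\{a\}$, take a single primary input.
- For $X\cap Y$, take caps for $X$ and $Y$, and add nets from $t_X$ and from $t_Y$ to a new vertex.
- For $Y$ saturated over $X$, take a cap for $X$ with each net repeated $M$ times. Add one net from $t_X$ to a new vertex $t_Y$ and to pads on the chips of $Y$.

In the second case, an optimal replication is optimal on both caps and pays nothing for the two new nets. In the third, it is optimal on the repeated cap, and the new net costs at least $D(X,Y\cup A(t_Y))$. This equals the attainable value $D(X,Y)$ only if $A(t_Y)\subseteq Y$.

Add to $\Phi$ the zero term $D(K,x)$ for each variable $x$, so that no variable will become a primary input. Create a vertex for each variable. For each term $D(\alpha,\beta)$, create a vertex $q$. Represent each constant of $\alpha$ by the distinguished vertex of a fresh cap whose nets are repeated $M$ times. Add $M$ nets from each operand of $\alpha$ to $q$. Finally, add one net from $q$ to the variables of $\beta$ and to pads on the chips of its constants.

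Fix values in $\mathcal F_a$ for the variable vertices. A suboptimal cap incurs an extra cost of at least $M$, as does a set $A(q)$ not contained in the set of some operand of $\alpha$. Otherwise $A(q)\subseteq\alpha$, and the last net costs at least $D(\alpha,\beta)$, with equality attainable. The minimum over the remaining vertices is thus $c_0+\Phi$, where $c_0$ is the optimal cost of the caps.

It remains to show that values in $\mathcal F_a$ suffice. Take any replication, and visit the vertices other than pads and primary inputs in topological order. Replace $A(v)$ by the intersection of the sets $\overline{A(u)\cup A(S)}$ over the nets $(u,S)$ entering $v$. The new set lies in $\mathcal F_a$ and contains the old one. No entering net becomes more expensive, by Lemma 5.1, and no leaving net does, by monotonicity. □

### B. Frustrated Cycles

*Definition 5.3:* A **switch** is a pair $(P,Q)$ of members $P\subsetneq Q$ such that $D(P,X)+D(X,Q)>D(P,Q)$ for every member $X$ strictly between them. In particular, $(P,Q)$ is a switch if $Q$ **covers** $P$, that is, if no member lies strictly between them.

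*Definition 5.4:* Let $T(x,y)$ be a term in which each of two variables occurs once. For switches $(P,Q)$ and $(P',Q')$, put
$$\Delta=T(Q,Q')+T(P,P')-T(P,Q')-T(Q,P').$$
The term is an **attractive** coupling of the two switches if $\Delta<0$, and a **repulsive** coupling if $\Delta>0$. A **frustrated cycle** is a sequence of switches $\sigma_0,\dots,\sigma_\ell=\sigma_0$, with $\ell\ge1$, and a coupling of each consecutive pair in either order, exactly one of which is repulsive.

*Lemma 5.3:* If some $\mathcal F_a$ has a frustrated cycle, then the conclusion of Theorem 3.2 holds.

*Proof:* For a switch $(P,Q)$, the sum
$$\psi(x)=D(P,x)+D(x,Q)+D(Q,x)+D(x,P)$$
is at least $D(P,Q)$, with equality exactly when $x\in\{P,Q\}$. Encode these two values by a bit $\xi$, equal to $1$ at $Q$. The terms $D(P,x)$ and $D(x,Q)$ are then positive multiples of $\xi$ and $1-\xi$.

On two such bits, a coupling equals $\Delta\xi\eta$ plus an affine function. Choose a sufficiently divisible positive integer $\gamma$. Repeat each coupling $2\gamma/|\Delta|$ times, and correct its linear part with the one-variable terms above. Up to a constant, an attractive coupling becomes $\gamma[\xi\ne\eta]$ and a repulsive one becomes $\gamma[\xi=\eta]$.

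Let $J$ be a cubic graph with numbered vertices. Give each vertex a variable of type $\sigma_0$. Replace each edge, from its lower to its higher end, by a path of couplings through new variables of types $\sigma_1,\dots,\sigma_{\ell-1}$. Every variable occurs in a bounded number of terms, so a constant number of copies of $\psi$ forces it into its switch in every optimum. After minimizing over its internal bits, a path costs $0$ if its end bits differ and $\gamma$ if they agree, up to a constant.

The sum is acyclic. Indeed, a directed cycle would traverse whole paths, and since the paths are identical, it would traverse them all upward or all downward in the numbering. Lemma 5.2 gives a network of minimum cost $c_1-\gamma\,\mathrm{maxcut}(J)$, where $c_1=O(|E(J)|)$ is known. Since $\mathrm{maxcut}(J)\ge|E(J)|/2$, Theorem 2.4 gives the hardness of approximation.

Finally we arrange that each vertex drives at most one net. Replace each driver $u$ by $M|E|$ twins, each a sink wherever $u$ was. Give each net of $u$ a new driver, called a buffer, and let each twin drive one net to all the buffers of $u$. Assign the new vertices to $a$.

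Copying $A(u)$ to the twins and buffers preserves the cost. Conversely, given a replication of the new network, let $A(u)$ be the set of a twin whose net costs zero, if there is one. This set contains the sets of all buffers of $u$. If there is no such twin, choose any twin; the nets of the twins then cost at least $M|E|$, which pays for all nets of $u$. The optimum is therefore unchanged. □

### C. Boards Without Frustrated Cycles

For the rest of this section, assume that no family $\mathcal F_a$ has a frustrated cycle.

*Lemma 5.4:* If $P\subseteq X\subseteq Q$ are members of $\mathcal F_a$, then $D(P,Q)=D(P,X)+D(X,Q)$.

*Proof:* Take a counterexample with $|Q-P|$ minimal. Call a member strictly between $P$ and $Q$ *tight* if it satisfies the identity, and *slack* otherwise. If $X\subsetneq Y$ are two such members, minimality gives
$$D(P,Y)=D(P,X)+D(X,Y),\qquad D(X,Q)=D(X,Y)+D(Y,Q).$$
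Comparable members are therefore both tight or both slack.

Let $B$ be a minimal slack member. It covers $P$, and
$$\delta=D(P,B)+D(B,Q)-D(P,Q)>0.$$
If no member is tight, then $(P,Q)$ is a switch. The term $D(x\cap B,\,y\cup B)$ couples it to itself with $\Delta=\delta$, which is a frustrated cycle.

Otherwise let $X$ be a minimal tight member. It also covers $P$. The member $\overline{B\cup X}$ cannot be both tight and slack, so it equals $Q$. Couple $(P,B)$ to $(P,X)$ in two ways, evaluating by Lemma 5.1. The term $D(x,\,y\cup B)$ has $\Delta=\delta$. The term $D(P,\,x\cup y)$ has
$$\Delta=D(P,Q)-D(P,B)-D(P,X)=D(B,X)-D(P,X)-\delta<0.$$
These two couplings form a frustrated cycle. □

Call a nonempty set $X$ **closed** if $c(X\cup\{j\})>c(X)$ for all $j\notin X$. A closed set containing $a$ is saturated over $\{a\}$. Conversely, every member of $\mathcal F_a$ is closed, by Lemmas 5.1 and 5.4. Thus $\mathcal F_a$ consists of the closed sets containing $a$. Nonempty intersections of closed sets are closed, and from now on $\overline Z$ denotes the least closed superset of a nonempty set $Z$. For closed $X$ we have
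$$D(X,Z)=c(\overline{X\cup Z})-c(X).\tag{2}$$

*Lemma 5.5:* Every bus $e$ is closed and has $c(e)=w(e)$. A closed set that meets a bus twice contains it.

*Proof:* Since $H$ is reduced, $\{e\}$ is the only set of buses of weight at most $w(e)$ that connects $e$. This gives the first statement.

Suppose that a closed set meets $e$ in a set $Y$ with $2\le|Y|<|e|$. Then $Y$ is closed, and (2) gives $w(e)=c(Y)+D(Y,e)$. Both summands are positive, so neither optimal set of buses uses $e$. Their union makes $e$ redundant. □

*Lemma 5.6:* If $X$ is closed and $e$ is a bus with $|X\cap e|=1$, then $D(X,e)=w(e)$.

*Proof:* Let $X\cap e=\{a\}$, and suppose that $X$ is minimal among the closed sets with this intersection and with $\delta=w(e)-D(X,e)>0$. Then $X\neq\{a\}$.

Put $C=\overline{X\cup e}$. Choose a closed set $P\supseteq e$ covered by $C$. Since $P$ does not contain $X$, we can choose a closed set $X_0\supseteq P\cap X$ covered by $X$. Consider the switches
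$$\pi=(P,C),\qquad\tau=(X_0,X),\qquad\sigma=(\{a\},e)$$
and the term $U(x,y)=D(x\cap y,K)=c(K)-c(x\cap y)$. The following couplings are attractive.

- The term $U$ couples $\pi$ to $\tau$ with $\Delta=c(X_0)-c(X)$, because $P\cap X_0=P\cap X$.
- The term $D(x,y)$ couples $\tau$ to $\sigma$ with $\Delta=D(X,e)-D(X_0,e)=-\delta$.
- For any covering pair $\rho=(Y,Y')$ with $X\subseteq Y\subsetneq Y'\subseteq C$, the term $D(x,y)$ couples $\rho$ to $\sigma$ with $\Delta=c(Y)-c(Y')$, by (2).

Now evaluate $U$ on $\pi$ and $\rho$, and sum $\Delta$ over the consecutive pairs $\rho$ of a maximal chain from $X$ to $C$. The sum telescopes to
$$[c(P)-c(P\cap X)]-[c(C)-c(X)]\ \ge\ D(P\cap X,e)-D(X,e)=\delta.$$
Some $\rho$ is therefore coupled repulsively to $\pi$, and $\pi,\tau,\sigma,\rho,\pi$ is a frustrated cycle. □

*Lemma 5.7:* If $X$ is closed and $e$ is a bus with $|X\cap e|=1$, then $\overline{X\cup e}=X\cup g$ for a bus $g$ with $|X\cap g|=1$.

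*Proof:* Put $Y=\overline{X\cup e}$, and let $F$ be an optimal set of buses for $D(X,Y)=w(e)$. Some $g\in F$ meets $X$ without lying in it, so $|X\cap g|=1$. Since $F$ also connects $g$ to $X$, (2) shows that $g\subseteq Y$.

Let $X'=\overline{X\cup g}\subseteq Y$. If $e\not\subseteq X'$, then Lemma 5.6 gives
$$w(e)=D(X',e)=c(Y)-c(X')<c(Y)-c(X)=w(e),$$
which is absurd. Hence $X'=Y$, and $w(g)=D(X,g)=D(X,Y)$. It follows that $F=\{g\}$ and $Y=X\cup g$. □

*Proof (of Theorem 3.2):* By Lemma 5.3, it suffices to derive (B1)–(B4) under our standing assumption. Condition (B1) follows from Lemma 5.5.

*Condition (B3).* For a triangle $e,f,g$, Lemma 5.5 gives $\overline{e\cup f}=\overline{e\cup g}$. Hence $w(f)=w(g)$ by (2) and Lemma 5.6. By Lemma 5.7, one bus contains both $f-e$ and $g-e$. If $f$ and $g$ were both wide, this bus would equal each of them.

*Condition (B4).* Let $s$ be a common neighbor of nonadjacent chips $x,y$. Let $e$ be the bus through $x,s$ and $f$ the bus through $s,y$. By Lemma 5.7, $\overline{e\cup f}=e\cup g$, where $y\in g$ and $e\cap g=\{s'\}$. Note that $s'\ne x,y$.

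The set $\{x,y\}$ is not closed, because any connection between $x$ and $y$ reaches a third chip. Its closure thus contains a third chip of $e\cup g$. By Lemma 5.5 it contains one of $e,g$, hence $s'$, and hence both. We conclude that $\overline{\{x,y\}}=e\cup g$. As $s$ was arbitrary,

$$\text{every common neighbor of nonadjacent chips }x,y\text{ lies in }\overline{\{x,y\}}.\tag{3}$$

Let $t\ne s$ be another common neighbor. If $t\in e$, then $e$ is the required bus. Otherwise $t\in g$, and $g$ is wide. If $s=s'$, then $g$ is the required bus. If $s\ne s'$, then $e$ is also wide and $e,f,g$ is a triangle, contrary to (B3).

*Condition (B2).* Let $p_0,\dots,p_{m-1}$ be an induced cycle with $m\ge4$. Let $e$ be the bus through $p_0,p_1$ and $f$ the bus through $p_0,p_{m-1}$. Take a maximal closed set $X$ containing $p_1$ but not $p_0$. By (3), the neighbors of $p_0$ in $X$ are pairwise adjacent, so $p_{m-1}\notin X$.

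Choose $1\le i\le m-2$ with $p_i\in X$ and $p_{i+1}\notin X$. Lemma 5.7 gives a bus $g\ni p_{i+1}$ that meets $X$ in one chip $z$, with $X\cup g$ closed. Maximality gives $p_0\in g$. Since the cycle is induced, $i+1=m-1$ and $g=f$. Thus $f$ contains $p_0$, $p_{m-1}$ and $z$, and is wide.

The chip $z$ is adjacent to $p_{m-1}$, so $z\ne p_1$. Both $z$ and $p_1$ are neighbors of $p_0$ in $X$, so they share a bus. That bus lies in $X$ and forms a triangle with $e$ and $f$. By (B3), $e$ is a link. Reversing the direction of the cycle shows that $e$ is wide, a contradiction. □

## VI. Choosing the Partition

Hwang and El Gamal observed that a best replicated layout always arises from *some* initial partition, and asked which partitions are good [11, Sec. IX]. We now determine the boards on which a best one can be found.

**Free Board Replication Problem:** The map $h$ is given only on a set of **placed** vertices, which includes all primary inputs. Find a replication of minimum cost, where an unplaced vertex may have any nonempty set $A(v)$.

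*Theorem 6.1:* Let $H$ be a reduced board.

1. If $H$ is a tree of links, then $k-1$ maximum flow computations solve the free problem. The solution minimizes the number of nets on every link simultaneously.
2. Otherwise the free problem is $\mathcal{NP}$-hard to approximate within $1+\epsilon$ for some $\epsilon>0$ depending on $H$, even if every placed vertex is a primary input or output.

Part 1 combines the two-chip replication cut of [15] with the link-by-link uncrossing used for location problems on paths and trees [13], [19].

*Proof of part 1:* For $R\subseteq V$, let $\mathrm{in}(R)$ count the nets that have a sink in $R$ and their driver outside $R$. A net $(u,S)$ contributes $[(S\cup\{u\})\cap R\ne\emptyset]-[u\in R]$, so this function is submodular.

For $T\subseteq K$, call $(R,R')$ a *$T$-pair* if $R\cup R'=V$, the vertices placed in $T$ lie in $R$, the other placed vertices lie in $R'$, and no primary input lies in both. Let $\kappa(T)$ be the minimum of $\mathrm{in}(R)+\mathrm{in}(R')$ over $T$-pairs. If $T$ is one side of a link, then in any replication the vertices with copies on the two sides form a $T$-pair. The link therefore carries at least $\kappa(T)$ nets.

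Order pairs by inclusion in the first coordinate and reverse inclusion in the second. Theorem 2.3 finds the least optimal $T$-pair. The variables are $[v\notin R']\le[v\in R]$. Each net has two more, an upper bound for the values $[v\in R]$ of its vertices and a lower bound for their values $[v\notin R']$.

If $T\subseteq T'$, the meet of a $T$-pair and a $T'$-pair is a $T$-pair, and their join is a $T'$-pair. By submodularity, the least optimal $T$-pair lies below every optimal $T'$-pair.

Root the tree. For each link, take the least optimal pair of the side not containing the root. For a link $ij$, let $T_{ij}$ be the side containing $i$, and $R_{ij}$ the corresponding set of the chosen pair. If $l\ne j$ are neighbors of $i$, then
$$R_{li}\subseteq R_{ij}.\tag{4}$$
This follows from $T_{li}\subseteq T_{ij}$ if $T_{li}$ avoids the root, and from $T_{ji}\subseteq T_{il}$ otherwise.

Define $A(v)=\{i: v\in R_{ij}\text{ for all neighbors }j\text{ of }i\}$. We claim that $v\in R_{ij}$ if and only if $A(v)$ meets $T_{ij}$. The "if" direction follows from (4). For the converse, suppose $v\in R_{ij}$ and $i\notin A(v)$. Then $v\notin R_{il}$ for some $l\ne j$, so $v\in R_{li}$, and induction on $|T_{ij}|$ applies.

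The claim shows that $A(v)$ is nonempty and contains the path between any two of its chips. It respects placed vertices and primary inputs by the definition of a pair. Route each net $(u,S)$ outward from the subtree $A(u)$. The net uses a link exactly when one side meets $A(S)$ and avoids $A(u)$. The link $ij$ therefore carries $\mathrm{in}(R_{ij})+\mathrm{in}(R_{ji})=\kappa(T_{ij})$ nets. □

*Proof of part 2:* If $H$ is not tame, use the networks of Theorem 3.2 and leave their internal vertices unplaced. The optimum does not change, because adding $a$ to the set of every driver cannot increase the cost.

If $H$ is tame, let $Q$ be a wide bus if there is one. Otherwise $\Gamma$ has a cycle, and we let $Q$ be the three chips of a triangle of links. Let $w$ be the weight of the buses in $Q$.

Map $K$ onto $Q$ by fixing $Q$ and sending each component of $\Gamma-Q$ to a chip of $Q$ adjacent to it. A bus not contained in $Q$ has at most two chips in its image. If it has two, then it lies in the block of $Q$ and has weight $w$ by Lemma 4.2. The map therefore increases no routing cost. Placing vertices only on $Q$, we may assume that $Q$ is the whole board.

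Suppose that $Q$ is a bus. Take a cubic graph with no $K_4$ component, and use Brooks' theorem to color it properly with three chips. Make each vertex a primary input on the chip of its color, and each edge an unplaced vertex. Each input drives one net to its three edges. The cut nets always form a vertex cover. Conversely, given a cover, put each edge on the chip of its uncovered end, if it has one. Only nets of the cover are then cut. The optimum is $w$ times the size of a minimum vertex cover.

Suppose that $Q$ is a triangle. Take a connected instance of three-terminal cut, and replace each edge by two opposite nets. Split terminal $i$ into a primary input and a primary output, both placed on chip $i$. Nothing is gained by replicating the outputs. The cost is then $w\sum_i d(R_i)$, where $d$ is the cut function of the graph and $R_i$ is the set of vertices with a copy on chip $i$. The sets $R_i$ cover the graph, and each contains only its own terminal. Since
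$$d(R_i-R_j)+d(R_j-R_i)\le d(R_i)+d(R_j),$$
every overlap can be removed from one of the two sets at no extra cost. The optimum is $2w$ times the minimum three-terminal cut.

In both cases Theorem 2.4 completes the proof. □

*Corollary 6.1:* For the BRP and the free problem on boards of links, a randomized polynomial time algorithm finds a replication and a routing whose expected cost is $O(\log k)$ times the optimum.

*Proof:* By [5] and [8], one can sample a weighted tree on $K$ whose distances are at least those of $H$ and exceed them by an expected factor $O(\log k)$. Routing each link used by an optimal solution along its tree path multiplies the expected cost by $O(\log k)$. Solve the problem on the tree by Theorem 6.1, and replace each tree link by a shortest path of $H$. □

## VII. Conclusion

Without size constraints, and unless $\mathcal P=\mathcal{NP}$, a reduced board admits efficient optimal replication exactly when it is tame. If the partition must also be found, the board must be a tree of links. Entering signals and cut nets can each be minimized efficiently, but on three or more chips their sum, the pin count, cannot. These are worst-case statements, and we have not tested the algorithms on circuits.

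The following questions remain open.

1. What is the best approximation ratio for the pin count? It lies between a constant greater than one and $2-2/k$.
2. Can maximum flows replace linear programming on tame boards with double cells?
3. For a given partition, is there an approximation ratio independent of $k$ on all boards of links?
4. Which boards are tractable when the two directions of a link have different weights?
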